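# Predictive Control with Value-Iteration Terminal Costs: A Logarithmic Error Tolerance under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract:** A terminal cost computed by approximate value iteration solves the Bellman equation only up to a residual, of size $c$ relative to the state cost. If $c$ and a cost controllability constant $\gamma$ are all that is known, model predictive control with this terminal cost is guaranteed to be locally stabilizing at every horizon only for $c$ of order $1/\gamma$. We show that order $1/\ln^2\gamma$ suffices when the finite-horizon problem has quadratic growth around its minimizers. At a given horizon $N$, order $1/\ln^2N$ suffices without any cost controllability, and the closed-loop cost is $1+O(c)$ times the optimal one. These statements concern initial costs below the level up to which the residual is controlled; larger ones need a horizon long enough to reach that level. Quadratic growth holds for linear dynamics with convex constraints and quadratic costs, and near the origin for nonlinear problems with twice continuously differentiable data and nondegenerate state cost. Linear-quadratic examples show that both logarithmic orders are optimal. Without a growth condition, we shorten the regional horizon bound of Moreno-Mora, Beckenbach and Streif.

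*Keywords:* model predictive control; approximate value iteration; Bellman residual; quadratic growth.

## 1. INTRODUCTION

Model predictive control (MPC) plans over a finite horizon, applies the first planned input and then plans again. A terminal cost represents whatever lies beyond the horizon. Classical stability theory asks for this cost to be a control Lyapunov function (Mayne et al., 2000; Limon et al., 2006).

Approximate value iteration produces terminal costs that have this property only up to an error. Heydari (2016) proved that the associated greedy controller is locally stabilizing when the errors are small relative to the state cost; see Granzotto et al. (2026) for recent work on stopping criteria. Following Köhler and Allgöwer (2021) and Beckenbach and Streif (2022), Moreno-Mora et al. (2022, Theorem 5) analyzed MPC with such a terminal cost. Let $c<1$ be the sum of the relative approximation error and the relative stopping tolerance, and let $\gamma$ bound the ratio of optimal cost to state cost near the origin. Their theorem gives regional stability and a performance bound. For large $\gamma$ it needs a horizon of about $\gamma\ln(c\gamma)$ or more, even for initial states arbitrarily close to the origin.

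The sharpest general estimate known to us is due to Köhler et al. (2023, Theorem 7), who extend the linear programming analysis of Grüne et al. (2010) to general terminal costs under global assumptions. In terms of $c$ and $\gamma$, their stability condition is
$$c\gamma(1-1/\gamma)^{N-1}<1. \tag{1}$$
It covers all horizons $N\ge2$ only if $c<1/(\gamma-1)$. These horizon bounds rest on a decrease of the optimal cost at every step, as in Grüne and Rantzer (2008). Exact conditions for a decrease by the full stage cost are given by Bahari Kordabad et al. (2026). One can also restore the decrease by inflating the terminal cost (Limon et al., 2006; Perez et al., 2026), which changes the controller.

Here we keep the controller of Moreno-Mora et al. (2022) and improve their theorem in two ways. Under their hypotheses, we obtain a weaker horizon condition and a performance bound that tends to the optimal cost as $N\to\infty$. Our main contribution assumes in addition that the finite-horizon problem has quadratic growth with a constant $\mu$. For initial costs below the level up to which the Bellman residual is controlled, (1) can then be replaced by
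$$\sqrt c+\Big(\sqrt2+\tfrac12\log_2N\Big)\sqrt{2c/\mu}<1, \tag{2}$$
which does not involve $\gamma$. One may take $\mu=1-c$ for convexly constrained linear-quadratic problems and, near the origin, for smooth nonlinear problems with nondegenerate state cost. For these classes, the error that can be tolerated at all horizons simultaneously rises from order $1/\gamma$ to order $1/\ln^2\gamma$. We prove that this order is optimal, and that (2) is false without a growth condition.

The proof allows the optimal cost to increase at individual steps. Accumulating slack along the closed loop has been used for runtime certificates (Pannek and Worthmann, 2011). Our a priori bound comes from estimating how far the controller revises its plans at every time lag, and it uses both sides of the stopping criterion.

Section 2 describes the setting. Section 3 contains the stability and performance results, and Section 4 the examples that limit them. Conclusions are drawn in Section 5.

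*Notation.* $\mathbb Z_i=\{i,i+1,\dots\}$, $[a]_+=\max\{a,0\}$, and $\|\cdot\|$ is the Euclidean norm. We write $\|x\|_H^2=x^\top Hx$, and $\|\cdot\|_\infty$ is the maximal absolute row sum of a matrix. The $j$-fold composition of a map $\psi$ is $\psi^j$, and $\mathbf 1$ is the vector of ones.

## 2. PROBLEM SETUP AND PRELIMINARIES

The plant is
$$x(k+1)=f(x(k),u(k)),\qquad x(0)=x_0,$$
with $f$ continuous and $f(0,0)=0$. States and inputs must lie in a compact set $\mathbb D=\mathbb X\times\mathbb U\subset\mathbb R^n\times\mathbb R^{n_u}$ whose interior contains the origin. The stage cost is $l(x,u)=Q(x)+u^\top Ru$ with $R\succ0$. The terminal cost is $W:\mathbb R^n\to\mathbb R_{\ge0}$.

*Assumption 1.* $Q$ and $W$ are continuous and vanish at the origin, and $Q(x)\ge\underline\alpha(\|x\|)$ for some $\underline\alpha$ of class $\mathcal K_\infty$.

### 2.1 The Predictive Controller

A *plan* of length $M$ from $x$ is an input sequence $\bar u$ whose states $\bar x_0=x$, $\bar x_{j+1}=f(\bar x_j,\bar u_j)$ satisfy $(\bar x_j,\bar u_j)\in\mathbb D$ for $j<M$. Set
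$$J_M(x,\bar u)=\sum_{j=0}^{M-1}l(\bar x_j,\bar u_j)+W(\bar x_M),\qquad V_M(x)=\min_{\bar u}J_M(x,\bar u). \tag{3}$$
The minimum is over plans and equals $+\infty$ if there is none. Thus $V_0=W$. For $M=\infty$ the terminal term is omitted, so $V_\infty$ is the constrained infinite-horizon optimal cost. Finite minima are attained, by compactness and lower semicontinuity.

At time $k$, the controller with horizon $N$ selects any optimal plan of length $N$ from $x(k)$ and applies its first input. We write $\mathbb X_{\overline V}=\{x:V_N(x)\le\overline V\}$.

### 2.2 Approximate Value Iteration

For $d>0$, let
$$\Omega_d=\{x: V_M(x)\le d\text{ for some }M\in\mathbb Z_0\cup\{\infty\}\}.$$
This set is contained in $\{W\le d\}\cup\{x\in\mathbb X:Q(x)\le d\}$. We need only the following property of the learning procedure.

*Assumption 2.* There are $c\in(0,1)$ and $d>0$ such that $|V_1(x)-W(x)|\le cQ(x)$ for all $x\in\Omega_d$.

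*Remark 1.* Moreno-Mora et al. (2022) take $W=\hat V^i$, where
$$\hat V^{i+1}(x)=\min_u\big[l(x,u)+\hat V^i(f(x,u))\big]+e^i(x)$$
on a training set $\Omega$, with $|e^i|\le c_eQ$ and $|\hat V^{i+1}-\hat V^i|\le c_\delta Q$. They require $\mathcal B_\varepsilon=\{Q\le\varepsilon\}$ to lie in $\Omega$, and the minimizing input to satisfy the constraints there. Their Lemma 4 also uses, implicitly, that $W(x)\le\varepsilon$ forces $x\in\mathcal B_\varepsilon$. Under these hypotheses $\Omega_\varepsilon\subset\mathcal B_\varepsilon$, so Assumption 2 holds with $c=c_e+c_\delta$ and $d=\varepsilon$.

*Lemma 2.* Under Assumptions 1 and 2, every $x\in\Omega_d$ satisfies
$$(1-c)Q(x)\le W(x), \tag{4}$$
$$W(x)\le l(x,u)+cQ(x)+W(f(x,u))\quad\text{for all }u\in\mathbb U. \tag{5}$$
If $W(x)\le d$, then
$$V_M(x)\le W(x)/(1-c)\quad\text{for all }M\in\mathbb Z_0\cup\{\infty\}. \tag{6}$$
If an optimal plan $(x^*,u^*)$ of length $N$ from $x$ has $W(x_N^*)\le d$, then
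$$V_N(x_1^*)\le V_N(x)-l(x,u_0^*)+cQ(x_N^*). \tag{7}$$

**Proof.** Inequality (4) follows from $V_1\ge Q$, and (5) from $W\le V_1+cQ$. If $W(x)\le d$, a minimizer $u$ for $V_1(x)$ satisfies
$$W(f(x,u))\le W(x)-(1-c)l(x,u). \tag{8}$$
The successor again has $W\le d$, and iterating gives (6). For (7), drop the first input of the plan and append a minimizer for $V_1(x_N^*)$. ∎

## 3. MAIN RESULTS

Fix $\overline V>0$. The main theorem has two parts, each using one of the next two assumptions. The first is local cost controllability, as in Boccia et al. (2014) and Moreno-Mora et al. (2022).

*Assumption 3.* There are $\gamma>1$ and $\varepsilon>0$ such that $V_M(x)\le\gamma Q(x)$ whenever $Q(x)\le\varepsilon$ and $M\in\mathbb Z_1$.

A diagonal subsequence of optimal plans gives the same bound for $M=\infty$. Under this assumption, put
$$\rho=1-1/\gamma,\qquad g(v)=\min\{\varepsilon,v/\gamma\},\qquad \psi(v)=v-g(v),\qquad \bar g=g(\overline V).$$
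The map $\psi(v)=\max\{v-\varepsilon,\rho v\}$ is increasing, convex and 1-Lipschitz on $\mathbb R_{\ge0}$, with $\psi(0)=0$. It lowers its argument by $\varepsilon$ until the level $\gamma\varepsilon$ is reached. Hence, with $N_0=\lceil[\overline V-\gamma\varepsilon]_+/\varepsilon\rceil$,
$$\psi^j(\overline V)\le\gamma\bar g\,\rho^{\,j-N_0}\quad\text{for }j\ge N_0. \tag{9}$$

The second assumption refers to a given horizon $N$.

*Assumption 4.* (Quadratic growth) There is $\mu>0$ such that, for every $x\in\mathbb X_{\overline V}$, every optimal plan $(x^*,u^*)$ of length $N$ from $x$, and every plan $(\bar x,\bar u)$ of length $N$ from $x$ with $\bar x_N\in\Omega_d$,
$$J_N(x,\bar u)-V_N(x)\ge\mu\sum_{j=0}^N\Big(\sqrt{Q(\bar x_j)}-\sqrt{Q(x^*_j)}\Big)^2. \tag{10}$$

Call a problem *smooth* if $f$, $Q$ and $W$ are twice continuously differentiable near the origin and $\nabla^2Q(0)\succ0$. In the following two cases, $\mu$ depends neither on the dynamics nor on the horizon.

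*Lemma 3.* (Growth) Let Assumptions 1 and 2 hold.

(i) Suppose $f$ is linear, $\mathbb D$ is convex, $Q(x)=\|x\|_H^2$, and $W-\mu Q$ is convex for some $\mu\in(0,1]$. Then Assumption 4 holds for all $N$ and $\overline V$. If $W$ is a quadratic form, one may take $\mu=1-c$.

(ii) For a smooth problem and any $N$, Assumption 4 holds with $\mu=1-c$ for all sufficiently small $\overline V$.

**Proof.** (i) For $s\in(0,1)$, the sequence $(1-s)u^*+s\bar u$ is a plan. Since $J_N(x,\cdot)-\mu\sum_{j\le N}Q(\bar x_j)$ is convex in the inputs,
$$V_N(x)\le(1-s)V_N(x)+sJ_N(x,\bar u)-\mu s(1-s)\sum_{j=0}^N\|\bar x_j-x_j^*\|_H^2.$$
Divide by $s$, let $s\to0$, and use the reverse triangle inequality. If $W$ is a quadratic form, then $W-(1-c)Q$ is positive semidefinite by (4).

(ii) Let $H=\frac12\nabla^2Q(0)$ and $P=\frac12\nabla^2W(0)$, and let $r$ be the least eigenvalue of $R$. By (4), $P\succeq(1-c)H$. Let $L_j$ be the derivative of $\bar x_j$ with respect to $\bar u$ at $(x,\bar u)=(0,0)$. The gradients of $Q$ and $W$ vanish at the origin, so
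$$\tfrac12\nabla^2_{\bar u}J_N(0,0)[v,v]\ge(1-c)\sum_{j=0}^N\|L_jv\|_H^2+r\|v\|^2.$$
For $z\ne0$ we have $\nabla\sqrt Q(z)=Hz/\|z\|_H+o(1)$ as $z\to0$. Thus $\sqrt Q$ has Lipschitz constant $1+o(1)$ with respect to $\|\cdot\|_H$ on small balls.

Consequently, there is $\eta>0$ such that the following holds whenever $\|x\|,\|\bar u\|,\|u^*\|\le\eta$. Both input sequences are plans, and with $v=\bar u-u^*$,
$$J_N(x,\bar u)-J_N(x,u^*)-\nabla_{\bar u}J_N(x,u^*)^\top v\ge(1-c)\sum_j\|L_jv\|_H^2+\tfrac r2\|v\|^2,$$
$$\sum_j\Big(\sqrt{Q(\bar x_j)}-\sqrt{Q(x_j^*)}\Big)^2\le\sum_j\|L_jv\|_H^2+\tfrac r2\|v\|^2.$$
Take $\overline V\le\min\{d,\underline\alpha(\eta),r\eta^2/2\}$ and $x\in\mathbb X_{\overline V}$. Then $\|x\|\le\eta$, and an optimal $u^*$ has $\|u^*\|<\eta$, so the gradient term vanishes. This proves (10) for $\|\bar u\|\le\eta$.

For $\|\bar u\|>\eta$, use (4) at both terminal states together with $r\eta^2\ge2V_N(x)$:
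$$J_N(x,\bar u)-V_N(x)\ge(1-c)\sum_jQ(\bar x_j)+V_N(x)\ge(1-c)\sum_j\big(Q(\bar x_j)+Q(x_j^*)\big).$$
This implies (10) as well. ∎

The residual is controlled only on $\Omega_d$, so we need to know when optimal plans arrive there. Along an optimal plan of length $M\le\infty$, the remaining costs $v_j=V_{M-j}(x_j^*)$ are nonincreasing. Call $N_\Omega\in\mathbb Z_0$ an *entry time* if $v_{N_\Omega}\le d$ for every optimal plan with $M\ge N_\Omega$ and $v_0\le\overline V$. Such a plan has $x_j^*\in\Omega_d$ for all $j\ge N_\Omega$, and $W(x_M^*)\le d$ if $M$ is finite. The next lemma restates sublevel set arguments of Limon et al. (2006) and Köhler and Allgöwer (2021).

*Lemma 4.* (Entry time) Under Assumptions 1 and 2 an entry time exists, and $N_\Omega=0$ is one if $\overline V\le d$. Under Assumption 3, every optimal plan of finite cost satisfies
$$Q(x_j^*)\ge g(v_j),\qquad v_{j+1}\le\psi(v_j)\qquad(j<M), \tag{11}$$
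so every $j$ with $\psi^j(\overline V)\le d$ is an entry time.

**Proof.** Choose $\varepsilon_0>0$ such that $Q(x)<\varepsilon_0$ implies $W(x)\le(1-c)d$. By (6), $v_j>d$ implies $Q(x_j^*)\ge\varepsilon_0$. Hence $\lceil[\overline V-d]_+/\varepsilon_0\rceil$ is an entry time. Under Assumption 3, either $Q(x_j^*)>\varepsilon$ or $Q(x_j^*)\ge v_j/\gamma$. Together with $v_{j+1}\le v_j-Q(x_j^*)$, this gives (11). ∎

The logarithm in our result comes from the following inequality. Its proof compares averages on dyadic scales, a classical device (Campanato, 1963).

*Lemma 5.* (Averaging) Let $Y_j$, for integers $j\le N$, be vectors with $Y_j=Y_0$ for $j\le0$. Let $p\in\mathbb Z_0$ and suppose that
$$\sum_{j\le N}\|Y_j-Y_{j-m}\|^2\le mE\quad\text{for }m=1,2,4,\dots,2^p.$$
Then $\|Y_j-Y_0\|\le\Lambda\sqrt E$ for all $j\le N$, where
$$\Lambda=p/2+\sqrt{\lceil N/2^p\rceil}. \tag{12}$$

**Proof.** Fix $j$ and let $A_m=\frac1m\sum_{s=0}^{m-1}Y_{j-s}$, so that $A_1=Y_j$. For each listed $m$, the Cauchy–Schwarz inequality gives
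$$\|A_m-A_{2m}\|=\frac1{2m}\Big\|\sum_{s=0}^{m-1}(Y_{j-s}-Y_{j-s-m})\Big\|\le\tfrac12\sqrt E.$$
Now let $m=2^p$ and $q=\lceil N/m\rceil$. Since $j-qm\le0$, telescoping gives
$$\|A_m-Y_0\|=\frac1m\Big\|\sum_{s=0}^{qm-1}(Y_{j-s}-Y_{j-s-m})\Big\|\le\sqrt{qE}.$$
Add this to the first estimate for $m=1,2,\dots,2^{p-1}$. ∎

*Theorem 6.* Let Assumptions 1 and 2 hold, let $N\ge1$, and let $N_\Omega$ be an entry time. Suppose that (a) or (b) is satisfied.

(a) Assumption 3 holds, $x_0\in\mathbb X_{\overline V}$, and $\alpha\in(0,1)$ satisfies
$$\psi^{N-1}(\overline V-\alpha\bar g)\le\min\big\{(1-\alpha)\bar g/c,\ d+(1-\alpha)\bar g\big\}. \tag{13}$$
Such an $\alpha$ exists whenever
$$N>N_0+1+\frac{\big[\ln\big(\gamma\max\{c,\ \bar g/(d+\bar g)\}\big)\big]_+}{\ln(1/\rho)}. \tag{14}$$

(b) Assumption 4 holds, $N\ge N_\Omega+2^p$ for some $p\in\mathbb Z_0$, and, with $\Lambda$ from (12),
$$\beta:=\Lambda\sqrt{2c/\mu}<1-\sqrt c,\qquad\alpha:=1-\frac c{(1-\beta)^2},\qquad x_0\in\mathbb X_{\alpha\overline V}. \tag{15}$$

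Then the closed loop is defined for all times, satisfies the constraints and stays in $\mathbb X_{\overline V}$. The origin is asymptotically stable, $x(k)\to0$, and
$$\sum_{k=0}^\infty l(x(k),u(k))\le\frac1\alpha V_N(x_0). \tag{16}$$
If $N\ge N_\Omega$, which is automatic in (b), then also
$$V_N(x_0)\le(1+c\sigma)V_\infty(x_0). \tag{17}$$
Here $\sigma=1$ in general, and one may take $\sigma=\psi^N(\overline V)/\overline V$ under Assumption 3.

**Proof.** Let
$$S_k=\sum_{t=0}^{k-1}l(x(t),u(t))+V_N(x(k)).$$

*Case (a).* Put $\tau=1-\alpha$. The function $v\mapsto\psi^{N-1}(v-\alpha g(v))$ is convex, and $v\mapsto\min\{\tau g(v)/c,\ d+\tau g(v)\}$ is concave. Both vanish at zero. Thus (13) gives
$$\psi^{N-1}(v-\alpha g(v))\le\min\{\tau g(v)/c,\ d+\tau g(v)\}\quad\text{for }0\le v\le\overline V. \tag{18}$$
Take an optimal plan from $x\in\mathbb X_{\overline V}$, with remaining costs $v_j$ and first stage cost $l_0\ge g(v_0)$. We claim that
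$$V_N(x_1^*)\le v_1+\tau l_0=V_N(x)-\alpha l_0. \tag{19}$$

Suppose not, and set $w_j=v_j+\tau l_0$. Let $1\le j<N$. If $Q(x_j^*)\le\varepsilon$, follow the plan from $x_1^*$ to $x_j^*$ and continue optimally for $N-j+1$ steps. This yields
$$v_1+\tau l_0<V_N(x_1^*)\le v_1-v_j+\gamma Q(x_j^*),$$
so $Q(x_j^*)>w_j/\gamma$. Whether or not $Q(x_j^*)\le\varepsilon$, we therefore have $Q(x_j^*)\ge g(w_j)$ and $w_{j+1}\le\psi(w_j)$.

Since $w_1\le v_0-\alpha g(v_0)$, inequality (18) implies
$$W(x_N^*)+\tau l_0=w_N\le\min\{\tau l_0/c,\ d+\tau l_0\}.$$
Hence $W(x_N^*)\le d$, and (4) gives $cQ(x_N^*)\le\frac c{1-c}W(x_N^*)\le\tau l_0$. Now (7) yields (19), a contradiction. So (19) holds. It makes $\mathbb X_{\overline V}$ invariant and sums to (16).

Under (14), estimate (9) shows that (13) holds strictly at $\alpha=0$. By continuity it holds for some $\alpha>0$.

*Case (b).* We argue by induction on $K$. Suppose that $x(0),\dots,x(K)$ are defined and belong to $\mathbb X_{\overline V}$. We show that $S_{K+1}\le S_0/\alpha$.

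For $0\le k\le K$, let $z^k(t)$, $0\le t\le k+N$, be the state sequence that follows the closed loop up to time $k$ and then the plan selected at time $k$. Put
$$y^k(t)=\sqrt{Q(z^k(t))},\qquad q_k=Q(z^k(k+N)).$$
Since $N\ge N_\Omega$, inequality (7) gives
$$S_{k+1}\le S_k+cq_k\qquad(0\le k\le K). \tag{20}$$

*Step 1: comparing two plans.* Let $0\le k\le k'\le K$ with $k'-k\le2^p$. The part of $z^{k'}$ on $[k,k+N]$, with its inputs $\bar u$, is a plan from $x(k)$. For $t\ge k+N$, the state $z^{k'}(t)$ has index $t-k'\ge N_\Omega$ in the plan selected at time $k'$. It therefore lies in $\Omega_d$. Applying (5) at $t=k+N,\dots,k'+N-1$ gives
$$\sum_{t=0}^{k-1}l(x(t),u(t))+J_N(x(k),\bar u)\le S_{k'}+c\sum_{t=k+N}^{k'+N-1}y^{k'}(t)^2.$$
Subtract $S_k$ and use (10). Since $z^k$ and $z^{k'}$ agree up to time $k$,
$$\mu\sum_{t=0}^{k+N}\big(y^{k'}(t)-y^k(t)\big)^2\le S_{k'}-S_k+c\sum_{t=k+N}^{k'+N-1}y^{k'}(t)^2. \tag{21}$$

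*Step 2: grouping predictions by lead time.* For $k\in\mathbb Z$, let $\langle k\rangle=\min\{[k]_+,K\}$. For each integer $j\le N$, define $Y_j\in\mathbb R^{K+N+1}$ by
$$Y_j(t)=y^{\langle t-j\rangle}(t),\qquad0\le t\le K+N.$$
This is well defined because $\langle t-j\rangle\ge t-N$. Apart from boundary effects, $Y_j$ collects the predictions made $j$ steps in advance.

For $j\le0$ we have $Y_j=y^K$, because $z^k(t)=x(t)$ whenever $t\le k$. Let $a=\max_{j\le N}\|Y_j\|$. Since $Y_N(k+N)^2=q_k$ for $0\le k\le K$, summing (20) gives
$$S_{K+1}\le S^+:=S_K+cq_K\le S_0+ca^2. \tag{22}$$
By (4), $q_K\le W(z^K(K+N))+cq_K$. Therefore
$$\|Y_0\|^2=\sum_{t=0}^{K+N}Q(z^K(t))\le S^+. \tag{23}$$

*Step 3: summing the revisions.* Let $1\le m\le2^p$. The substitution $k=t-j$ gives
$$\sum_{j\le N}\|Y_j-Y_{j-m}\|^2\le\sum_{k=1-m}^{K-1}\ \sum_{t=0}^{\langle k\rangle+N}\big(y^{\langle k+m\rangle}(t)-y^{\langle k\rangle}(t)\big)^2,$$
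since all other $k$ have $\langle k+m\rangle=\langle k\rangle$. Apply (21) to each pair $(\langle k\rangle,\langle k+m\rangle)$. The cost differences telescope:
$$\sum_k\big(S_{\langle k+m\rangle}-S_{\langle k\rangle}\big)=m(S_K-S_0).$$

In the last sum of (21) we have $k+N\le t<k+m+N$, because $\langle k\rangle\ge k$ and $\langle k+m\rangle\le k+m$ in this range of $k$. Its summand is thus $Y_j(t)^2$ with $j=t-k-m\in\{N-m,\dots,N-1\}$. Each pair $(j,t)$ occurs at most once, so these summands total at most $ma^2$. With (22),
$$\mu\sum_{j\le N}\|Y_j-Y_{j-m}\|^2\le m(S_K-S_0)+cma^2\le2cma^2.$$

*Step 4: closing the estimate.* Lemma 5 with $E=2ca^2/\mu$ gives $a\le\|Y_0\|+\beta a$. By (23),
$$ca^2\le\frac c{(1-\beta)^2}S^+=(1-\alpha)S^+.$$
Condition (15) ensures $\alpha>0$, so (22) yields $S_{K+1}\le S^+\le S_0/\alpha\le\overline V$. In particular, $x(K+1)\in\mathbb X_{\overline V}$. This completes the induction and proves (16).

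*Stability.* In both cases, $Q(x(k))\le V_N(x(k))\le V_N(x_0)/\alpha$. By (6), $V_N(x_0)\to0$ as $x_0\to0$, which proves Lyapunov stability. Convergence follows from (16) and Assumption 1.

*Proof of (17).* We may assume $V_\infty(x_0)\le\overline V$, since otherwise $V_N(x_0)\le V_\infty(x_0)$. An optimal infinite plan then has $x_j^*\in\Omega_d$ for $j\ge N$, and $W(x_j^*)\to0$. Summing (5) over $j\ge N$ gives $W(x_N^*)\le(1+c)V_\infty(x_N^*)$. Truncating the plan at $N$, we obtain
$$V_N(x_0)\le V_\infty(x_0)+cV_\infty(x_N^*).$$
Always $V_\infty(x_N^*)\le V_\infty(x_0)$. Under Assumption 3, (11) and the convexity of $\psi^N$ give $V_\infty(x_N^*)\le\psi^N(V_\infty(x_0))\le\sigma V_\infty(x_0)$. ∎

*Remark 7.* (Comparison for part (a)) In the setting of Remark 1, the horizon in Theorem 5 of Moreno-Mora et al. (2022) ensures
$$N\ge N_0,\qquad\gamma\bar g\rho^{N-N_0}\le\varepsilon=d,\qquad\tau_0:=\frac c{1-c}\gamma\rho^{N-N_0}<1,$$
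and they obtain (16) with $\alpha=1-\tau_0$. This $\alpha$ satisfies (13). Indeed, (9) and the Lipschitz property of $\psi$ give
$$\psi^{N-1}\big(\psi(\overline V)+\tau_0\bar g\big)\le\gamma\bar g\rho^{N-N_0}+\tau_0\bar g\le\min\{\tau_0\bar g/c,\ d+\tau_0\bar g\}.$$
So part (a) covers every horizon covered there.

For $\overline V\ge\gamma\varepsilon$, their conditions involve $\ln(\gamma\max\{1,c/(1-c)\})$, whereas (14) involves $\ln(\gamma\max\{1/2,c\})$. For large $\gamma$ this saves about $\gamma\ln2$ steps or more, and (14) stays bounded as $c\to1$. The factor in (17) is at most $1+c\rho^{N-N_0}$ for $N\ge N_0$ and tends to one. The corresponding factors are the constant $1+c_e$ in their theorem and $1+\gamma\rho^{N-N_0}$ in Köhler and Allgöwer (2021).

Part (a) is a regional, state-constrained counterpart of Köhler et al. (2023, Theorem 7) and uses the same candidate plans. For $\overline V\le\min\{d,\gamma\varepsilon\}$ and $N\ge2$, condition (14) reduces to (1).

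*Remark 8.* (Size of $\Lambda$) If $\overline V\le d$, take $N_\Omega=0$ and $p=\lfloor\log_2N\rfloor$. Then $\Lambda\le\sqrt2+\frac12\log_2N$, so (2) implies the inequality in (15). For general $\overline V$ and $N\ge2N_\Omega$, take $p=\lfloor\log_2(N-N_\Omega)\rfloor$, which gives $\Lambda\le2+\frac12\log_2N$. If $\beta\le1/2$ and $c<1/4$, the closed-loop cost is at most $\frac{1+c}{1-4c}V_\infty(x_0)$.

Part (b) handles short horizons and part (a) long ones. Together they can cover all horizons.

*Corollary 9.* Let Assumptions 1–3 hold and $\overline V\le\min\{d,\gamma\varepsilon\}$. Let Assumption 4 hold with a common $\mu$ for all $N<N_\gamma:=1+\gamma\ln\gamma$. Suppose that
$$\beta_\gamma:=\Big(\sqrt2+\tfrac12\log_2N_\gamma\Big)\sqrt{2c/\mu}<1-\sqrt c,$$
and put $\alpha_\gamma=1-c/(1-\beta_\gamma)^2$. Then the origin is asymptotically stable for every $N\ge1$. From every $x_0\in\mathbb X_{\alpha_\gamma\overline V}$, the closed loop is feasible and has cost at most $(1+c)V_\infty(x_0)/\alpha_\gamma$.

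**Proof.** For $N<N_\gamma$, use part (b) and Remark 8. For $N\ge N_\gamma$, we have $\rho^{N-1}\le1/\gamma$, so $\psi^{N-1}(\overline V)\le\bar g\le d$. Hence (13) holds with $\alpha=1-c\ge\alpha_\gamma$. ∎

For example, let $\mu=1-c$ and $\overline V\le\min\{d,\gamma\varepsilon\}$. With $c=0.01$ and $\gamma=500$, condition (1) requires $N\ge805$. Condition (2) holds for all $N\le1024$, so every horizon is stabilizing. With $c=10^{-3}$, Corollary 9 applies to all $\gamma\le10^{10}$, whereas (1) covers all $N\ge2$ only for $\gamma<1001$.

## 4. WORST-CASE STUDY

### 4.1 A Problem without Quadratic Growth

If $c(\gamma-1)<1$, then Assumptions 1–3 imply local asymptotic stability at every horizon. This follows from (8) for $N=1$ and from Theorem 6(a) for $N\ge2$. These assumptions alone allow no larger threshold. In the following example, the controller keeps postponing a cost that the terminal penalty underestimates. The mechanism is familiar from time-inconsistent planning (Kleinberg and Oren, 2014).

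*Proposition 10.* Let $c\in(0,1)$ and $c(\gamma-1)>1$. There is a problem with linear dynamics and convex costs that satisfies Assumptions 1–3 with these constants, and whose closed loop for $N=2$ has nonzero equilibria arbitrarily close to the origin.

**Proof.** Choose $b$ with $1/c<b<\gamma-1$, and let $s=(1-c)b$. For $x=(\xi,\zeta)$, take $\mathbb D=[-1,1]^3$, $R=1$ and
$$f(x,u)=(\xi-u,u),\qquad Q(x)=|\xi|+b|\zeta|,\qquad W(x)=(1+s)|\xi|+s|\zeta|.$$
Near the origin, $u=\xi$ is optimal for $V_1$, and
$$V_1(x)=(1+s)|\xi|+b|\zeta|+\xi^2.$$
Thus $0\le V_1-W=cb|\zeta|+\xi^2\le cQ$ there, and Assumption 2 holds for small $d$. The inputs $\xi,0,0,\dots$ give $V_M\le Q+b|\xi|+\xi^2$. So Assumption 3 holds for small $\varepsilon$.

For $N=2$, the first input minimizes the strictly convex function $u^2+V_1(\xi-u,u)$. For small $\xi$ and $u$, this equals
$$u^2+(\xi-u)^2+(1+s)|\xi-u|+b|u|.$$
Its minimizer is $u=0$ when $b\ge1+s+2|\xi|$, that is, when $2|\xi|\le cb-1$. Hence $(\xi,0)$ is an equilibrium for all small $\xi$. ∎

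Here $c$ may be arbitrarily small. So Assumption 4 cannot be removed from Theorem 6(b).

### 4.2 Linear-Quadratic Problems

We now show that the squared logarithm is needed. The construction uses a variant of Fejér's bounded polynomials with logarithmically large partial sums (Zygmund, 1959).

*Proposition 11.* For every $C>\pi^4/4$ there is $C'$ with the following property. For all sufficiently large $N$, some problem with linear dynamics, box constraints and positive definite quadratic $Q$ and $W$ satisfies Assumptions 1–3 with $c\le C/\ln^2N$ and $\gamma\le C'N$, and its closed loop at horizon $N$ is unstable at the origin.

**Proof.** Choose $\kappa\in(\pi/2,\pi)$ and $\eta>0$ such that $\nu:=\pi^2+2\eta$ satisfies $\nu\kappa^2\le C$. Let
$$L=\sum_{i=1}^N1/i,\qquad\lambda=\kappa^2/L^2,\qquad T=2N-1,\qquad b_i=[1/i-1/N]_+\quad(i\ge1).$$

*The filter.* Define $\theta\in\mathbb R^T$ by $\theta_N=0$ and $\theta_{N\pm i}=\pm b_i$ for $1\le i<N$. Let $\Theta(z)=\sum_t\theta_tz^t$. Then $\Theta(1)=0$ and
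$$|\Theta(e^{\mathrm i\omega})|=2\Big|\sum_{j=1}^{N-1}\Big(1-\frac jN\Big)\frac{\sin j\omega}j\Big|\le\pi,$$
because the sum is a Fejér mean of the function $(\pi-\omega)/2$ on $(0,2\pi)$.

By the Fejér–Riesz theorem, a nonnegative cosine polynomial of degree at most $T-1$ is the squared modulus, on the unit circle, of a real polynomial of degree at most $T-1$. Apply this to $\pi^2-|\Theta|^2$ and compare coefficients. We obtain $\phi\in\mathbb R^T$ with
$$\sum_t(\theta_t\theta_{t+i}+\phi_t\phi_{t+i})=\begin{cases}\pi^2,&i=0,\\0,&i\ge1,\end{cases} \tag{24}$$
where entries outside $1,\dots,T$ are zero.

*The control problem.* Let $f(x,u)=Ax+e_1u$ on $\mathbb R^T$, where $Ae_i=e_{i+1}$ for $i<T$ and $Ae_T=0$. The state stores the last $T$ inputs. Take $\mathbb D=[-1,1]^{T+1}$, $R=\eta$ and
$$Q_0(x)=(\theta^\top x)^2+(\phi^\top x)^2+\frac\eta T\|x\|^2,$$
$$W(x)=\sum_{t=0}^{T-1}Q_0(A^tx),\qquad Q(x)=Q_0(x)+\nu\lambda(\theta^\top x)^2.$$
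By (24), the first row of the matrix of $W$ is $(\pi^2+\eta)e_1^\top$. Hence
$$W(f(x,u))=W(x)-Q_0(x)+(\pi^2+\eta)u^2, \tag{25}$$
$$l(x,u)+W(f(x,u))-W(x)=\nu\big(u^2+\lambda(\theta^\top x)^2\big). \tag{26}$$
By (26), Assumption 2 holds for small $d$ with $c=\nu\lambda\le C/\ln^2N$. This is at most $1/2$ for large $N$.

Summing (25) along the $T$ inputs that steer $0$ to $x$ gives $W(x)\le(\pi^2+\eta)\|x\|^2$. By (6), Assumption 3 holds for small $\varepsilon$ with $\gamma=C'N$, where $C'=4(\pi^2+\eta)/\eta$.

*The feedback.* By (26), the controller minimizes $\sum_{j<N}\big(\bar u_j^2+\lambda(\theta^\top\bar x_j)^2\big)$. Near the origin the constraints are inactive, so the feedback is the linear law $u=h^\top x$ of the unconstrained problem. The closed-loop characteristic polynomial is $\chi(z)=z^T-\sum_ih_iz^{T-i}$. It suffices to show that $\chi(1)=1-h^\top\mathbf 1<0$, since $\chi$ then has a real root greater than one.

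Consider the unconstrained problem from $x=\mathbf 1$, and put $v_j=1-\bar u_j$. Since $\Theta(1)=0$,
$$\theta^\top\bar x_t=\sum_{j<t}b_{N-t+j}v_j\qquad(0\le t<N).$$
Let $G=(b_{s+j+1})_{s,j=0}^{N-1}$, a symmetric matrix. With $s=N-1-t$, the objective becomes $\|\mathbf 1-v\|^2+\lambda\|Gv\|^2$. Therefore
$$\chi(1)=v_0=\big[(I+\lambda G^2)^{-1}\mathbf 1\big]_0. \tag{27}$$

*The limit.* Define $F_{sj}=1/(j+1)$ for $j\ge s$ and $F_{sj}=0$ otherwise, where $0\le s,j<N$. Then $\|F\|_\infty=L$. In row $s$ of $G-F$, the entries with $j<s$ contribute at most one to the absolute sum. For $j\ge s$,
$$0\le F_{sj}-G_{sj}\le\frac1{j+1}-\frac1{s+j+1}+\frac1N,$$
and these entries contribute at most two. Thus $\|G-F\|_\infty\le3$, and
$$\|\lambda G^2-\lambda F^2\|_\infty\le\lambda(6L+9)\to0\qquad(N\to\infty). \tag{28}$$

For $k\ge1$,
$$\|F^k\|_\infty=[F^k\mathbf 1]_0=\sum_{1\le j_1\le\dots\le j_k\le N}\frac1{j_1\cdots j_k}.$$
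Hence, for $|z|<1$,
$$\Pi(z):=\sum_{k\ge0}[F^k\mathbf 1]_0z^k=\prod_{j=1}^N(1-z/j)^{-1}.$$
For $|z|\le1/2$ this equals $\exp(zL+O(|z|^2))$, uniformly in $N$. The Neumann series now gives
$$\|(I+\lambda F^2)^{-1}\|_\infty\le\Pi(\sqrt\lambda)\to e^\kappa,\qquad\big[(I+\lambda F^2)^{-1}\mathbf 1\big]_0=\operatorname{Re}\Pi(\mathrm i\sqrt\lambda)\to\cos\kappa.$$
By the first bound and (28), the inverses of $I+\lambda G^2$ and $I+\lambda F^2$ differ by $o(1)$ in $\|\cdot\|_\infty$. So (27) tends to $\cos\kappa<0$. ∎

These examples determine the order of the tolerable error. Let $c^*_{\rm hor}(N)$ be the supremum of those $c$ for which every smooth problem satisfying Assumptions 1 and 2 is locally asymptotically stabilized at horizon $N$. Let $c^*_{\rm all}(\gamma)$ be the supremum of those $c$ for which every smooth problem satisfying Assumptions 1–3 with this $\gamma$ is locally asymptotically stabilized at all horizons. The state dimension is unrestricted.

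*Corollary 12.* As $N\to\infty$ and $\gamma\to\infty$, both $c^*_{\rm hor}(N)\ln^2N$ and $c^*_{\rm all}(\gamma)\ln^2\gamma$ lie between $2\ln^22-o(1)$ and $\pi^4/4+o(1)$.

**Proof.** For the lower bounds, combine Lemma 3(ii) with (2) and with Corollary 9, noting that $\ln N_\gamma\sim\ln\gamma$. Corollary 9 needs growth at only finitely many horizons, so one small $\overline V$ serves for all of them. The upper bounds follow from Proposition 11, with $N=\lfloor\gamma/C'\rfloor$ in the second case. ∎

## 5. CONCLUSION

Under cost controllability alone, the relative Bellman residual of a learned terminal cost must be of order $1/\gamma$ to guarantee local stability at every horizon. With quadratic growth, the correct order is $1/\ln^2\gamma$. At a fixed horizon it is $1/\ln^2N$, independently of $\gamma$.

We verified the growth condition on arbitrary sublevel sets for linear dynamics with convex constraints, quadratic stage cost and strongly convex terminal cost. For general smooth dynamics we verified it only near the origin. Initial costs above the level $d$ still require a horizon exceeding the entry time in Theorem 6(b). The two constants in Corollary 12 differ by a factor of about 25, and we have not determined the exact one.
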